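# A short convergence proof for inexact proximal stochastic second-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Wang and Zhang for the Inexact Proximal Stochastic Second-order (IPSS) method. The objective is an average of nonconvex functions with Lipschitz gradients plus a convex function. The variable metrics satisfy upper and lower bounds, and the mini-batches satisfy the usual variance bound. The proof compares two values of each subproblem and then sums over pairs of steps. It needs no Lyapunov function, no three-point inequality at the computed iterate, and no stability estimate for the proximal map. It also gives a smaller bound under a weaker condition on the metrics. For Hölder gradients with constant $1/\gamma$, the same argument gives a bound for every $\gamma>0$ under the original parameter choices, and this implies the original bound when $\gamma\le4$. An example shows that the original Hölder bound can fail for large $\gamma$.

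**Keywords:** Nonconvex composite optimization, variance reduction, variable metric, inexact proximal step, Hölder gradient, complexity

**Mathematics Subject Classification 2020:** 65K05, 90C15, 90C26

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\quad F(x)=f(x)+h(x),\tag{1.1}$$

in which $h:\mathbb R^d\to\mathbb R$ is convex and

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1.2}$$

The components $f_i$ are continuously differentiable and need not be convex, and $F^*=\inf F$ is assumed finite. For large $n$, it is common to replace $\nabla f$ by the stochastic variance reduced gradient (SVRG) of Johnson and Zhang [6].

Among first-order methods, proximal SVRG was analyzed by Xiao and Zhang [16] for convex problems and by Reddi *et al.* [11] for nonconvex ones. The latter proof uses a Lyapunov function with recursively defined coefficients. Li and Li [9] removed that function, and they shortened their argument further in [10], which contains the simplest earlier proof known to us of a nonconvex bound of this kind. It treats exact Euclidean proximal steps. These nonconvex analyses apply a three-point inequality at the computed iterate. They then estimate the inner product of the gradient error with the difference between that iterate and the point that a full-gradient step would produce.

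Second-order methods replace the Euclidean proximal term by a quadratic form that may carry curvature information. Wang *et al.* [15] studied such a method with exact subproblem solutions. Fort and Moulines [4] treated a variable-metric method with a recursive gradient estimator, again with exact proximal maps. Inexact subproblem solutions were considered in [12, 13] for convex problems, and recently in [18] on manifolds.

The IPSS method of Wang and Zhang [14] combines SVRG, variable metrics and inexact solutions. In the notation of Sections 2 and 3, their main result [14, Theorem 3.1] states that, under assumptions **A1** and **A2** and the condition $\gamma\kappa\ge\max\{4,1+2m/\sqrt b\}$, a uniformly chosen iterate satisfies

$$\mathbb E\|\mathcal G(x_R)\|_{M^{-1}}^2\le\frac{4\bar\kappa^2}{\kappa T}\Big(F(\tilde x_0)-F^*+\sum_{k,t}\big(\varepsilon_t^k+2\sqrt{\varepsilon_t^k\bar\varepsilon_t^k}\big)\Big).\tag{1.3}$$

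Their proof follows the Lyapunov approach and carries the subproblem error through both of the estimates described above.

### Contributions

We prove (1.3) with $2\bar\kappa$ in place of $4\bar\kappa^2/\kappa$ and without the square-root terms. The assumptions are **A1**, **A2** and the weaker condition $\gamma\kappa\ge1+(m-1)/\sqrt b$ (Theorem 3.1).

The simplification is that the distance between the computed point $y$ and the full-gradient point $\bar x$ is never needed. We use only one fact about $y$: its subproblem value exceeds that of $\bar x$ by at most the tolerance. The gradient error in the value at $\bar x$ has mean zero. The gradient error in the value at $y$ is bounded by products of two step lengths, and these are absorbed using $2\alpha\beta\le\alpha^2+\beta^2$. No auxiliary weights have to be chosen, and inexact steps in a variable metric take the same argument as exact Euclidean steps.

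The individual ingredients have precedents. Xu *et al.* [17] compare subproblem values at the new and the current iterate, and afterwards need a separate argument to bound stationarity. Measuring progress by the optimal decrease of the model is familiar from deterministic analyses [7, 8]. The mean-zero property involving $\bar x$ is used in [5, 16]. Charging the gradient error to earlier steps is standard for recursive estimators [2], and appears for SVRG in, for example, [18, (6.3)]. Our contribution is to show that these steps suffice once the comparison is made at $\bar x$.

The argument also covers weakly smooth components, the subject of [14, Theorem 4.1]. We recover that theorem when $\gamma\le4$ and give a corrected bound for all $\gamma>0$. Example 4.1 shows that the original statement cannot hold for all $\gamma$.

### Notations and Organization

For a symmetric positive definite matrix $B$, we write $\|x\|_B^2=\langle x,Bx\rangle$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The method runs $S$ epochs of $m$ steps from a point $\tilde x_0$. We put $T=mS$ and $\Delta=F(\tilde x_0)-F^*$, and $\sum_{k,t}$ ranges over $1\le k\le S$ and $1\le t\le m$. Statements and numbers quoted from [14] refer to its 2019 preprint.

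Section 2 recalls the method and verifies two standard facts. Section 3 proves the main theorem, Section 4 treats weakly smooth functions, and Section 5 is a summary.

## 2 The IPSS framework

Given a point $x$, a gradient estimate $v$ and a symmetric positive definite matrix $B$, an IPSS step approximately minimizes

$$q(z)=\langle v,z-x\rangle+\frac12\|z-x\|_B^2+h(z)-h(x).\tag{2.1}$$

The additive constant is chosen so that $q(x)=0$. The accuracy criterion is that of [14, Definition 2.2].

**Definition 2.1.** *Let $\bar\varepsilon,\hat\varepsilon\ge0$. A point $y$ is an $(\bar\varepsilon,\hat\varepsilon)$-solution for (2.1) if some $u$ with $\|u\|_B^2\le2\bar\varepsilon$ satisfies*

$$h(z)-h(y)\ge\langle B(x-y-u)-v,\,z-y\rangle-\hat\varepsilon\qquad\text{for all }z\in\mathbb R^d.$$

We need only the following well-known consequence (compare [12, 14]).

**Lemma 2.1.** *Such a point satisfies $q(y)\le q(z)+\bar\varepsilon+\hat\varepsilon$ for all $z$.*

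*Proof.* Expanding the quadratic around $y$ gives

$$\begin{aligned}q(z)-q(y)&=\langle v+B(y-x),z-y\rangle+\tfrac12\|z-y\|_B^2+h(z)-h(y)\\&\ge\tfrac12\|z-y\|_B^2-\langle Bu,z-y\rangle-\hat\varepsilon\ \ge\ -\tfrac12\|u\|_B^2-\hat\varepsilon.\qquad\square\end{aligned}$$

---

**Algorithm 2.1** IPSS [14]

**Input:** A point $\tilde x_0$, integers $S,m,b$, tolerances $\bar\varepsilon_t^k,\hat\varepsilon_t^k$, and a distribution $P$ on the pairs $(k,t)$.

For $k=1,\dots,S$:

1. Put $x_0^k=\tilde x_{k-1}$ and evaluate $\nabla f(x_0^k)$.
2. For $t=1,\dots,m$:
   - Choose a symmetric positive definite $B_t^k$, using any information generated so far.
   - Draw a fresh uniform sample $\mathcal K$ of $b$ indices, with or without replacement, and put
   $$v_{t-1}^k=\nabla f(x_0^k)+\frac1b\sum_{i\in\mathcal K}\big(\nabla f_i(x_{t-1}^k)-\nabla f_i(x_0^k)\big).$$
   - Let $x_t^k$ be an $(\bar\varepsilon_t^k,\hat\varepsilon_t^k)$-solution for (2.1) with $(x,v,B)=(x_{t-1}^k,v_{t-1}^k,B_t^k)$.
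3. Put $\tilde x_k=x_m^k$.

**Output:** $x_R=x_{t-1}^k$, where $R=(k,t)$ is drawn independently from $P$.

---

Drawing $R$ first and stopping there, as in [14], gives the same output distribution. We write

$$\varepsilon_t^k=\bar\varepsilon_t^k+\hat\varepsilon_t^k,\qquad \xi_t^k=v_{t-1}^k-\nabla f(x_{t-1}^k).$$

Let $\mathbb E_t^k$ denote expectation conditional on everything generated before the sample of step $(k,t)$ is drawn.

**Lemma 2.2.** *For any fixed symmetric positive definite $M$,*

$$\mathbb E_t^k\,\xi_t^k=0,\qquad\mathbb E_t^k\|\xi_t^k\|_{M^{-1}}^2\le\frac1{bn}\sum_{i=1}^n\|\nabla f_i(x_{t-1}^k)-\nabla f_i(x_0^k)\|_{M^{-1}}^2.\tag{2.2}$$

*Proof.* Subtract their mean from the $n$ gradient differences and call the results $a_i$. Then $\sum_i a_i=0$ and $\xi_t^k=\frac1b\sum_{i\in\mathcal K}a_i$, which gives the first claim.

Now expand the squared norm. With replacement, the cross terms have mean zero. Without replacement, their mean is nonpositive, since $\sum_{i\ne j}\langle a_i,M^{-1}a_j\rangle=-\sum_i\|a_i\|_{M^{-1}}^2$. The second moment is therefore at most $\frac1{bn}\sum_i\|a_i\|_{M^{-1}}^2$, and centering does not increase a sum of squares. $\square$

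Our theorems hold for any sampling rule satisfying (2.2). The algorithm in [14] specifies only the inclusion probabilities $b/n$, but its analysis also uses (2.2). Remark 4.2 shows that inclusion probabilities alone are not enough for (1.3).

Stationarity is measured as in [14], by the gradient mapping

$$\mathcal G(x_{t-1}^k)=B_t^k(x_{t-1}^k-\bar x_t^k).\tag{2.3}$$

Here $\bar x_t^k$ is the exact minimizer of (2.1) with $(x,v,B)=(x_{t-1}^k,\nabla f(x_{t-1}^k),B_t^k)$. This point is determined before the sample of step $(k,t)$ is drawn.

## 3 Convergence of IPSS with smooth $f$

The assumptions in this section are those of [14, Section 3].

**A1** There are $\gamma>0$ and a symmetric positive definite $M$ such that, for all $i,x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}\le\frac1\gamma\|x-y\|_M.$$

**A2** There are constants $0<\kappa\le\bar\kappa$ such that $\kappa M\preceq B_t^k\preceq\bar\kappa M$ for all $k,t$.

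All expectations below are finite. Indeed, $q(x_t^k)\le\varepsilon_t^k$ by Lemma 2.1, and $h$ has an affine minorant, so by induction the $T$ iterates lie in a deterministic bounded set.

Define the root-mean-square step lengths and their partial sums by

$$\delta_t^k=\big(\mathbb E\|x_t^k-x_{t-1}^k\|_M^2\big)^{1/2},\qquad r_t^k=\sum_{j=1}^{t-1}\delta_j^k.$$

Assumption **A1** enters in two ways. Integration along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\gamma}\|y-x\|_M^2.\tag{3.1}$$

Also, (2.2) and the triangle inequality in $L^2$ give

$$\big(\mathbb E\|\xi_t^k\|_{M^{-1}}^2\big)^{1/2}\le\frac1{\gamma\sqrt b}\big(\mathbb E\|x_{t-1}^k-x_0^k\|_M^2\big)^{1/2}\le\frac{r_t^k}{\gamma\sqrt b}.\tag{3.2}$$

We first estimate a single step.

**Lemma 3.1.** *Under **A1** and **A2**, for all $k,t$,*

$$\frac1{2\bar\kappa}\mathbb E\|\mathcal G(x_{t-1}^k)\|_{M^{-1}}^2\le\mathbb E[F(x_{t-1}^k)-F(x_t^k)]+\varepsilon_t^k+\frac{r_t^k\delta_t^k}{\gamma\sqrt b}-\frac{\gamma\kappa-1}{2\gamma}(\delta_t^k)^2.\tag{3.3}$$

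*Proof.* Write $x=x_{t-1}^k$ and $y=x_t^k$, and drop the other indices. By (3.1), the definition of $q$ and $B\succeq\kappa M$,

$$F(y)-F(x)\le q(y)-\langle\xi,y-x\rangle+\frac1{2\gamma}\|y-x\|_M^2-\frac\kappa2\|y-x\|_M^2.\tag{3.4}$$

Optimality of $\bar x$ means that $B(x-\bar x)-\nabla f(x)\in\partial h(\bar x)$. Hence $h(\bar x)-h(x)\le-\|\bar x-x\|_B^2-\langle\nabla f(x),\bar x-x\rangle$, and Lemma 2.1 gives

$$q(y)\le q(\bar x)+\varepsilon\le\langle\xi,\bar x-x\rangle-\frac12\|\bar x-x\|_B^2+\varepsilon.\tag{3.5}$$

Insert (3.5) into (3.4) and take expectations. Since $\bar x-x$ is determined before the sample is drawn, $\mathbb E\langle\xi,\bar x-x\rangle=0$. By Cauchy–Schwarz and (3.2), $-\mathbb E\langle\xi,y-x\rangle\le r\delta/(\gamma\sqrt b)$. Finally, $B\preceq\bar\kappa M$ gives

$$\|\bar x-x\|_B^2=\|\mathcal G(x)\|_{B^{-1}}^2\ge\bar\kappa^{-1}\|\mathcal G(x)\|_{M^{-1}}^2.\qquad\square$$

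The main theorem follows by summation.

**Theorem 3.1.** *Suppose that **A1** and **A2** hold, $P$ is uniform, and $\gamma\kappa\ge1+(m-1)/\sqrt b$. Then the output of Algorithm 2.1 satisfies*

$$\mathbb E\|\mathcal G(x_R)\|_{M^{-1}}^2\le\frac{2\bar\kappa}{T}\Big(\Delta+\sum_{k,t}\varepsilon_t^k\Big).\tag{3.6}$$

*In particular, (1.3) holds whenever $\gamma\kappa\ge\max\{4,1+2m/\sqrt b\}$.*

*Proof.* Each step of an epoch belongs to $m-1$ pairs of steps, so

$$\sum_{t=1}^m r_t^k\delta_t^k=\sum_{j<t}\delta_j^k\delta_t^k\le\sum_{j<t}\frac{(\delta_j^k)^2+(\delta_t^k)^2}2=\frac{m-1}2\sum_{t=1}^m(\delta_t^k)^2.$$

By the condition on $\gamma\kappa$, the last two terms of (3.3) therefore have a nonpositive sum over each epoch. Sum (3.3) over all $k,t$. The values of $F$ telescope to at most $\Delta$, and multiplying by $2\bar\kappa/T$ gives (3.6). The last claim follows from $m-1\le2m$ and $\bar\kappa\le\bar\kappa^2/\kappa$. $\square$

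**Corollary 3.2.** *Suppose that **A1** and **A2** hold with $\gamma\kappa\ge2$, $P$ is uniform, and the tolerances $\varepsilon_t^k$ have sum at most $\tau$. Take $b=\lfloor n^{2/3}\rfloor$ and $m=\lfloor n^{1/3}\rfloor$. For any $\epsilon>0$, the bound $\mathbb E\|\mathcal G(x_R)\|_{M^{-1}}^2<\epsilon$ is reached with*

$$\mathcal O\Big(n+\frac{n^{2/3}\bar\kappa(\Delta+\tau)}\epsilon\Big)$$

*component gradients and at most $m+2\bar\kappa(\Delta+\tau)/\epsilon$ subproblems.*

*Proof.* Since $m^2\le b$, Theorem 3.1 applies. Take $S=1+\lfloor2\bar\kappa(\Delta+\tau)/(m\epsilon)\rfloor$. Each epoch uses $m$ subproblems and at most $n+2mb\le3n$ component gradients. $\square$

**Remark 3.1.** Under the hypotheses of Theorem 3.1, the constant $2$ in (3.6) cannot be lowered. Take $d=n=m=b=1$, $M=1$, $h=0$, $f(x)=x^2/(2\gamma)$, $B_t^k=1/\gamma$ and zero tolerances. The first step reaches $0$, and both sides of (3.6) equal $\tilde x_0^2/(\gamma^2T)$.

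**Remark 3.2.** With $M=I$, $B_t^k=I/\eta$ and exact steps, Algorithm 2.1 is proximal SVRG. Theorem 3.1 then allows $\eta\le\gamma/(1+(m-1)/\sqrt b)$. This contains the range $\eta\le\gamma/(1+2m/\sqrt b)$ of [10, Theorem 5].

## 4 Convergence of IPSS with weakly smooth $f$

We now take the assumptions of [14, Section 4].

**A3** There are $\gamma>0$, $\nu\in(0,1)$ and a symmetric positive definite $M$ such that, for all $i,x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}\le\frac1\gamma\|x-y\|_M^\nu.$$

**A4** There are $C\ge1$ and constants $\kappa_t^k>0$ such that $\kappa_t^kM\preceq B_t^k\preceq C\kappa_t^kM$ for all $k,t$.

The parameters prescribed in [14] are $s_t^k=(1-\nu)T+(k-1)m+t$ and

$$\kappa_t^k=\max\Big\{\frac4\gamma(s_t^k)^{1-\nu},\ \frac1\gamma(s_t^k)^{1-\nu}+\frac{2(\mathrm e-1)\nu m(m+1)}{\gamma^2b}\Big\}.\tag{4.1}$$

The only additional device is the usual bound of a fractional power by a quadratic plus a constant, as in [1, 14].

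**Theorem 4.1.** *Suppose that **A3** and **A4** hold with (4.1), and that $P(k,t)$ is proportional to $1/\kappa_t^k$. Put $\theta=(\gamma/4)^{1/(1-\nu)}$ and*

$$D=\Delta+\sum_{k,t}\varepsilon_t^k+\frac{\theta(1-\nu)}{\gamma^2b}\log\frac{2-\nu}{1-\nu}+\frac{1-\nu}{2\gamma\nu}.$$

*Then the output of Algorithm 2.1 satisfies*

$$\mathbb E\|\mathcal G(x_R)\|_{M^{-1}}^2\le4CD\Big(\frac4{\gamma T^\nu}+\frac{4\nu m^2}{\gamma^2bT}\Big).\tag{4.2}$$

*Proof.* Under **A3**, the last term of (3.1) becomes $\|y-x\|_M^{1+\nu}/(\gamma(1+\nu))$. By Jensen's inequality, $\mathbb E\|x_t^k-x_{t-1}^k\|_M^{1+\nu}\le(\delta_t^k)^{1+\nu}$, and the final bound in (3.2) becomes $(r_t^k)^\nu/(\gamma\sqrt b)$. Inequality (3.5) is unchanged. Dropping the indices on $\kappa,\varepsilon,r,\delta,s$, the proof of Lemma 3.1 thus gives

$$\frac{\mathbb E\|\mathcal G(x_{t-1}^k)\|_{M^{-1}}^2}{2C\kappa}\le\mathbb E[F(x_{t-1}^k)-F(x_t^k)]+\varepsilon+\frac{r^\nu\delta}{\gamma\sqrt b}+\frac{\delta^{1+\nu}}{\gamma(1+\nu)}-\frac\kappa2\delta^2.\tag{4.3}$$

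By (4.1), $\kappa^{-1}\le(\theta/s)^{1-\nu}$. The weighted arithmetic–geometric mean inequality yields

$$\frac{r^\nu\delta}{\gamma\sqrt b}\le\frac\kappa4\delta^2+\frac{r^{2\nu}}{\gamma^2b\kappa}\le\frac\kappa4\delta^2+\frac{\nu r^2+(1-\nu)\theta/s}{\gamma^2b},$$

$$\frac{\delta^{1+\nu}}{1+\nu}\le\frac{s^{1-\nu}}2\delta^2+\frac{1-\nu}{2(1+\nu)}s^{-1-\nu}.$$

Insert these into (4.3) and sum over an epoch. Cauchy–Schwarz gives $\sum_t(r_t^k)^2\le\frac{m^2}2\sum_t(\delta_t^k)^2$, so the resulting coefficient of $(\delta_t^k)^2$ is

$$\frac{(s_t^k)^{1-\nu}}{2\gamma}+\frac{\nu m^2}{2\gamma^2b}-\frac{\kappa_t^k}4.$$

This is nonpositive, because $\kappa_t^k$ is at least one third of the first entry in (4.1) plus two thirds of the second, and $\frac43(\mathrm e-1)>2$.

Now sum over the epochs. Comparison with integrals gives $\sum_{k,t}1/s_t^k\le\log\frac{2-\nu}{1-\nu}$ and $\sum_{k,t}(s_t^k)^{-1-\nu}\le1+1/\nu$. Hence

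$$\sum_{k,t}\frac1{\kappa_t^k}\mathbb E\|\mathcal G(x_{t-1}^k)\|_{M^{-1}}^2\le2CD.$$

By the choice of $P$, it follows that $\mathbb E\|\mathcal G(x_R)\|_{M^{-1}}^2\le2CD\max_{k,t}\kappa_t^k/T$. Since $s_t^k\le2T$ and $m+1\le2m$, we have $\kappa_t^k\le8T^{1-\nu}/\gamma+8\nu m^2/(\gamma^2b)$. This proves (4.2). $\square$

**Remark 4.1.** Under the same hypotheses, [14, Theorem 4.1] asserts the upper bound

$$C^2\Big(4\Delta+12\sum_{k,t}\varepsilon_t^k+\frac{4(1-\nu)}{\gamma^2b}\log\frac{2-\nu}{1-\nu}+\frac{6(1-\nu)}{\gamma\nu}\Big)\Big(\frac{16}{\gamma T^\nu}+\frac{4\nu m^2}{\gamma^2bT}\Big).\tag{4.4}$$

If $\gamma\le4$, then $\theta\le1$, and (4.2) implies this bound term by term. The derivation of [14, (4.7)] uses $(\kappa_t^k)^{-1/(1-\nu)}\le1/s_t^k$, which (4.1) guarantees for $\gamma\le4$ but not in general. One can always run the method with $\gamma\le4$, since **A3** remains true when $\gamma$ is decreased. The next example shows that some restriction or correction is necessary.

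**Example 4.1.** Fix $\nu\in(0,1)$ and let $\varphi'(x)=\min\{1,|x-2|\}$ on $\mathbb R$. Take

$$n=2,\quad f_1=-f_2=\varphi/\gamma,\quad h(x)=|x|/(2\gamma),\quad\tilde x_0=2,\quad M=C=S=b=1.$$

Let $m=T$ be even, use exact steps, and omit the index $k$. Then $f=0$ and $\Delta=1/\gamma$. Assumption **A3** holds because $|\varphi'(x)-\varphi'(y)|\le\min\{1,|x-y|\}$.

The numbers $\lambda_t=\gamma B_t=\gamma\kappa_t$ are nondecreasing and at least $4$. With independent uniform signs, the iterates satisfy

$$|x_t|=\max\Big\{\Big|x_{t-1}\pm\frac{\varphi'(x_{t-1})}{\lambda_t}\Big|-\frac1{2\lambda_t},\,0\Big\},\qquad\gamma|\mathcal G(x_{t-1})|=\min\Big\{\lambda_t|x_{t-1}|,\frac12\Big\}.$$

Let $E_t$ be the event $\lambda_t|x_{t-1}|\ge1/2$. If $E_t$ fails, then $\varphi'(x_{t-1})=1$. At least one sign then gives $|x_t|\ge1/(2\lambda_t)$, and hence $E_{t+1}$. So $\operatorname{Prob}(E_t)+\operatorname{Prob}(E_{t+1})\ge1/2$ for $t<T$, and pairing consecutive indices gives

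$$\frac1T\sum_{t=1}^T\gamma^2\,\mathbb E|\mathcal G(x_{t-1})|^2\ge\frac1{16}.\tag{4.5}$$

For fixed $T$ and all large $\gamma$, (4.1) gives $\lambda_t=4s_t^{1-\nu}$. Each output probability is then at least $\lambda_1/(T\lambda_T)\ge(1-\nu)/(2T)$, so

$$\gamma^2\,\mathbb E|\mathcal G(x_R)|^2\ge\frac{1-\nu}{32}.$$

On the other hand, $\gamma^2$ times (4.4) tends to $16\big(4+6(1-\nu)/\nu\big)T^{-\nu}$ as $\gamma\to\infty$. Choosing first $T$ and then $\gamma$ large violates the bound (4.4). The violation persists for sufficiently small positive tolerances, since exact steps remain admissible.

**Remark 4.2.** The same construction shows why a variance condition such as (2.2) is needed. Take $\gamma=1$, $B_t=4$, $b=T^2$ and $n=2b$, with $b$ components equal to $\varphi$ and $b$ equal to $-\varphi$. Let $\mathcal K$ be either of these two groups with probability $1/2$. Every index has inclusion probability $b/n$, assumptions **A1** and **A2** hold, and $\gamma\kappa=4\ge1+2m/\sqrt b$. Yet (4.5) still holds, while the right-hand side of (1.3) is $16/T$.

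## 5 Summary

Under **A1**, **A2** and the standard mini-batch variance bound, the main theorem of [14] follows from one comparison of subproblem values and one sum over pairs of steps. This proof weakens the condition on the metrics to $\gamma\kappa\ge1+(m-1)/\sqrt b$, lowers the leading factor to $2\bar\kappa$, and charges each tolerance exactly once. For weakly smooth components, the same one-step estimate recovers the bound of [14] when $\gamma\le4$ and gives a corrected bound for every $\gamma>0$.
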